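\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\zon}{\mathcal{Z}}
\newcommand{\shinclu}{\subseteq_{\leftrightarrow}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\title{Zonoid Mechanisms and Tight Local Bounds for Unbiased Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurate an unbiased $(\eps,\delta)$-differentially private mean estimator can be near a given dataset of $n$ points from a bounded domain $K\subseteq\R^d$. Nikolov and Tang showed that, for $p\ge2$ and $\delta\lesssim\min\{1/n,\eps^2/d^2\}$, the $\ell_p$ error is $\Omega(\Gamma_p(K)/(\eps n))$ on the dataset or on one of its neighbors, where $\Gamma_p(K)$ measures the smallest ellipsoid containing $K$. Gaussian noise matches this up to a factor of $\sqrt{\min\{p,\log(2d)\}\log(1/\delta)}$.

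Our first result closes this gap. We determine the optimal error on the neighbors of a dataset up to universal constants, for every domain, every dataset, every norm, and all $\eps\le1$ and $\delta\le1/2$. In particular, the bound of Nikolov and Tang holds whenever $\delta\le\eps^2/d$, this range is sharp, and the bound is attained by a new mechanism that satisfies pure differential privacy. The characterization extends to neighborhoods of radius up to $\min\{1/\eps,1/(2\delta)\}$.

Our second result recovers the factor $\sqrt{\log(1/\delta)}$ on larger neighborhoods. For fixed $p$, and for a class of high-dimensional domains that includes ellipsoids and zonotopes, we find the optimal error at every radius. Gaussian noise becomes optimal up to a constant, around every dataset, at radius $\Theta(\log(1/\delta)/\eps)$.
\end{abstract}

\section{Introduction}

An estimator can be made very accurate at one value of a parameter by sacrificing accuracy elsewhere. Statistics has two classical ways to obtain lower bounds at each parameter value in spite of this. One is to require the estimator to be unbiased. The other is to judge it by its largest error on a small neighborhood of the parameter. Under approximate differential privacy, unbiasedness alone is not enough, and the instance optimality theorem of Nikolov and Tang~\cite{NT} uses both. In this paper we determine the optimal error in their setting.

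A dataset is a sequence $X=(x_1,\ldots,x_n)$ of points from a bounded set $K\subseteq\R^d$, and its mean is $\mu(X):=\frac1n\sum_i x_i$. We write $d_H(X,X')$ for the number of positions in which two datasets differ, and call them neighbors if $d_H(X,X')\le1$. A mechanism $\mech$ assigns a random vector in $\R^d$ to each dataset. It is $(\eps,\delta)$-differentially private~\cite{DMNS,DKMMN} if
\[
\Pr[\mech(X)\in S]\le e^\eps\Pr[\mech(X')\in S]+\delta
\]
for all neighbors $X,X'$ and all events $S$. It is \emph{unbiased} if $\E[\mech(X)]=\mu(X)$ for all $X\in K^n$.

\begin{definition}
Fix a norm $\|\cdot\|$ on $\R^d$, and let $\err(\mech,X):=(\E\|\mech(X)-\mu(X)\|^2)^{1/2}$. For an integer $1\le r\le n$, the optimal local error at $X$ with radius $r$ is
\[
R_r(X):=\inf_{\mech}\ \sup_{X':\,d_H(X,X')\le r}\err(\mech,X'),
\]
where $\mech$ ranges over the mechanisms that are unbiased and $(\eps,\delta)$-differentially private on all of $K^n$.
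\end{definition}

Let $\tr_q(M)$ be the $\ell_q$ norm of the diagonal of a matrix $M$, and let $B_p^d$ be the unit ball of $\ell_p^d$. Write $K\shinclu L$ when $L$ contains a translate of $K$. For $p\in[2,\infty]$, Nikolov and Tang introduced
\[
\Gamma_p(K):=\inf\left\{\sqrt{\tr_{p/2}(AA^T)}: A\in\R^{d\times d},\ K\shinclu AB_2^d\right\}.
\]
Their main result~\cite[Theorem 4]{NT} is that, in the $\ell_p$ norm and for a small constant $c>0$,
\begin{equation}\label{eq:NT-lb}
R_1(X)\gtrsim\frac{\Gamma_p(K)}{\eps n}\quad\text{for every $X$, if }\ \eps\le c\ \text{ and }\ \delta\le\min\left\{\frac cn,\frac{c\eps^2}{d^2}\right\}.
\end{equation}
They also show~\cite[Theorem 3]{NT} that, for $0<\delta\le e^{-\eps}$, adding correlated Gaussian noise to the mean gives an unbiased $(\eps,\delta)$-differentially private mechanism with
\begin{equation}\label{eq:NT-ub}
\err(\mech,X)\lesssim\sqrt{\min\{p,\log(2d)\}\log(1/\delta)}\ \frac{\Gamma_p(K)}{\eps n}\quad\text{for every }X.
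\end{equation}
These bounds leave two questions.
\begin{enumerate}
\item Where between \eqref{eq:NT-lb} and \eqref{eq:NT-ub} does $R_1(X)$ lie? What is its value for larger $\delta$, and in other norms?
\item How large must a neighborhood be before Gaussian noise is optimal on it up to a constant factor?
\end{enumerate}

Throughout the paper, $K$ is bounded and has at least two points, $\eps\in(0,1]$, and $\delta\in[0,\frac12]$. To answer the first question, we allow the ellipsoid to miss $K$ by a distance $\rho\ge0$:
\[
\Gamma_p(K,\rho):=\inf\left\{\sqrt{\tr_{p/2}(AA^T)}: A\in\R^{d\times d},\ K\shinclu AB_2^d+\rho B_p^d\right\}.
\]
This is an analog of the approximate factorization norms that Edmonds, Nikolov, and Ullman~\cite{ENU} used for local privacy. The following is our main theorem.

\begin{theorem}\label{thm:main}
Let error be measured in $\ell_p$ for $p\in[2,\infty]$, and let $1\le r\le\min\{n,\frac1\eps,\frac1{2\delta}\}$. For every $X\in K^n$,
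\begin{equation}\label{eq:main}
R_r(X)\asymp\frac1n\,\inf_{\rho\ge0}\left\{\frac{\Gamma_p(K,\rho)}{\eps}+\rho\sqrt{\frac r\delta}\right\}.
\end{equation}
In particular, if $\delta\le r\eps^2/d$, then $R_r(X)\asymp\Gamma_p(K)/(\eps n)$.
\end{theorem}

All implied constants are universal; they do not even depend on $p$. When $\delta=0$, here and below, only $\rho=0$ is allowed, and the terms in which $\rho$ is a factor are omitted. The radius $r=1$ is always admissible.

Theorem~\ref{thm:main} removes the condition $\delta\le c/n$ from \eqref{eq:NT-lb}, and relaxes $\delta\le c\eps^2/d^2$ to $\delta\le\eps^2/d$. The new range is sharp. The cube $K=[-1,1]^d$ has $\Gamma_p(K)=d^{1/2+1/p}$~\cite[Section 8]{NT} and $\Gamma_p(K,d^{1/p})=0$, so \eqref{eq:main} gives $R_1(X)\lesssim\Gamma_p(K)/(n\sqrt{\delta d})$.

The theorem also shows that neither of the extra factors in \eqref{eq:NT-ub} can be added to \eqref{eq:NT-lb}, for any domain or any dataset. The mechanism that attains $\Gamma_p(K)/(\eps n)$ satisfies \emph{pure} differential privacy. This may be surprising, since on the Euclidean ball pure privacy costs a further factor of $\sqrt d$ in the worst case for large $n$~\cite{HT}. Our mechanism is tuned to $X$, much like Hodges' superefficient estimator, but it remains unbiased and private on every input. As one application, the lower bounds in~\cite{NT} for moment tensors of constant order are tight up to constants.

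We derive Theorem~\ref{thm:main} from a result that holds in every norm. For general norms, and already for $\ell_1$, ellipsoids must be replaced by zonoids.

\begin{definition}
The zonoid of an integrable random vector $Z\in\R^d$ is
\[
\zon(Z):=\{\E[g(Z)Z]:\ g:\R^d\to[-1,1]\text{ measurable}\}.
\]
For a norm $\|\cdot\|$ with unit ball $B$, and for $\rho\ge0$, let
\[
\Lambda(K,\rho):=\inf\{\E\|Z\|: K\shinclu\zon(Z)+\rho B\}.
\]
\end{definition}

The function $\Lambda$ describes the entire trade-off between the error at a dataset and the error around it.

\begin{theorem}\label{thm:general}
Fix any norm on $\R^d$, let $1\le r\le\min\{n,\frac1\eps,\frac1{2\delta}\}$, and let $X\in K^n$.
\begin{enumerate}
\item[(a)] If $\mech$ is unbiased and $(\eps,\delta)$-differentially private, and $\err(\mech,X')\le\beta$ whenever $d_H(X,X')\le r$, then
\[
\E\|\mech(X)-\mu(X)\|\ge\frac{\Lambda\big(K,\,20n\beta\sqrt{\delta/r}\big)}{2\eps n}.
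\]
\item[(b)] For every $\rho\ge0$ and $\lambda>\Lambda(K,\rho)$, there is an unbiased $(\eps,\delta)$-differentially private mechanism $\mech$ such that, whenever $k:=d_H(X,X')\le r$,
\[
\err(\mech,X')\lesssim\frac{\lambda}{\eps n}+\frac\rho n\sqrt{\frac k\delta}.
\]
\end{enumerate}
Consequently, \eqref{eq:main} holds in every norm, with $\Lambda$ in place of $\Gamma_p$.
\end{theorem}

In $\ell_p$ with $p\ge2$, part (a) implies the explicit inequality
\begin{equation}\label{eq:dichotomy}
\frac{\Gamma_p(K)}{n}\le2\eps\,\err(\mech,X)+20\sqrt{\delta d}\sup_{X':\,d_H(X,X')\le1}\err(\mech,X').
\end{equation}
So a mechanism whose error at $X$ is below $\Gamma_p(K)/(4\eps n)$ has error $\gtrsim\Gamma_p(K)/(n\sqrt{\delta d})$ on some neighbor. This improves the dichotomy in~\cite[Section 5.3]{NT} by a factor of $\sqrt{d/\eps}$. By part (b), it is tight for the cube.

We turn to the second question. Let $w_K(\theta):=\sup_{x,y\in K}\ip{\theta}{x-y}$ be the width function of $K$, and let $\Delta$ be the diameter of $K$ in the error norm. With $G$ a standard Gaussian vector in $\R^d$, define
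\[
\omega(K):=\sup\left\{\E\,w_{TK}(G):T\in\R^{d\times d},\ \|Tz\|_2\le\|z\|\text{ for all }z\right\}.
\]
This is a version of the Gaussian mean width that is adapted to the norm.

\begin{theorem}\label{thm:large}
Fix any norm on $\R^d$, and let $\delta\le\eps^2/d$. For every $X\in K^n$ and $1\le r\le n$,
\[
R_r(X)\gtrsim\left(1+\min\left\{\eps r,\ \ln\frac{\eps}{\delta d},\ \frac{\omega(K)^2}{\Delta^2}\right\}\right)^{1/2}\frac{\omega(K)}{\eps n}.
\]
\end{theorem}

We say that $K$ has \emph{cotype constant} $C\ge1$ if, for all finite sequences $\theta_1,\theta_2,\ldots\in\R^d$ and independent standard Gaussians $\gamma_j$,
\begin{equation}\label{eq:cotype}
\Big(\sum_jw_K(\theta_j)^2\Big)^{1/2}\le C\,\E\,w_K\Big(\sum_j\gamma_j\theta_j\Big).
\end{equation}
This holds with an absolute constant for ellipsoids, zonotopes, $\ell_q$ balls with $q\ge2$, and the operator norm ball, and also for all their affine images and Minkowski sums (see Section~\ref{sect:omega}). For such domains, Theorem~\ref{thm:large} is tight in high dimension.

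\begin{theorem}\label{thm:all-radii}
Let error be measured in $\ell_p$ for $p\in[2,\infty]$. Let $X\in K^n$, $1\le r\le n$, and $t:=1+\min\{\eps r,\ln(1/\delta)\}$. Then
\[
R_r(X)\lesssim\sqrt{\min\{p,\log(2d)\}\,t}\ \frac{\Gamma_p(K)}{\eps n}.
\]
If $K$ has cotype constant $C$ and $\delta\le\eps^2/d^2$, then
\[
R_r(X)\gtrsim\frac1{C^2}\sqrt{\min\left\{t,\frac{\Gamma_p(K)^2}{\Delta^2}\right\}}\ \frac{\Gamma_p(K)}{\eps n}.
\]
\end{theorem}

The ratio $\Gamma_p(K)^2/\Delta^2$ plays the role of an effective dimension. Suppose that it is at least $\log(1/\delta)$, and that $p$ and $C$ are fixed. Then the two bounds match at every radius. The Gaussian bound \eqref{eq:NT-ub} is optimal up to a constant, around every dataset, exactly when $1+\eps r\gtrsim\log(1/\delta)$.

For the ball $B_2^d$ and the cube $[-1,1]^d$ with $\ell_2$ error, no assumption on the dimension is needed. For $\delta\le\eps^2/d^2$ and all $X$ and $r$, we get
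\begin{equation}\label{eq:ball}
R_r(X)\asymp\sqrt{\min\{1+\eps r,\ \log(1/\delta),\ d\}}\ \frac{\Gamma_2(K)}{\eps n}.
\end{equation}
The case $r=n$ gives the worst-case error of unbiased mechanisms on these domains for every dataset size.

The lower bound in Theorem~\ref{thm:all-radii} needs some hypothesis on the shape of $K$. On $B_1^d$, whose effective dimension is $d/4$, Laplace noise has $\ell_2$ error $O(\Gamma_2(K)/(\eps n))$ on every dataset. For general $K$, we do not determine $R_r(X)$ beyond the radii covered by Theorem~\ref{thm:general}.

The closest earlier work is~\cite{NT}, which extends a lower bound of~\cite{ENU} for mechanisms that add data-independent noise. Other optimality results for Gaussian noise concern the worst case, or additive mechanisms. Steinke and Ullman~\cite{SU} obtained the factor $\sqrt{\log(1/\delta)}$ for the cube, and Kattis and Nikolov~\cite{KN} proved lower bounds in terms of Gaussian width. Zou, Liu, and Upadhyay~\cite{ZLU} studied the worst-case $\ell_p^p$ error of linear queries. These results allow bias. For that reason they cannot exceed the diameter of $K$, and they say nothing about the neighbors of a given dataset. Wei, Bienstock, and Polychroniadou~\cite{WBP} recently showed that Gaussian noise is asymptotically optimal among additive mechanisms for Euclidean sensitivity.

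Neighborhoods of a dataset also appear in the instance optimality results of Asi and Duchi~\cite{AD}, Huang, Liang, and Yi~\cite{HLY}, and Takakura~\cite{Tak}. Kamath et al.~\cite{KMR} study the trade-off between bias and variance in one dimension. None of these works gives bounds that are tight up to universal constants for general high-dimensional domains.

\paragraph{Techniques.}
The proof of \eqref{eq:NT-lb} bounds the variance in each direction, and concludes that the covariance ellipsoid of the mechanism contains a scaled copy of $K$. We work with vectors directly. The difference between the output distributions on two nearby datasets splits into a part with small relative density and a part with small mass. The first part moves the mean within the zonoid of the noise at $X$, and the second moves it by a short vector. This is exactly the containment in the definition of $\Lambda$.

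Our mechanism reverses this argument. The short vectors are handled by revealing them with probability $\delta$, an idea used in~\cite[Section 5.4]{NT} and~\cite{KMR}. The zonoid part is encoded by tilting the distribution of $Z$, as local randomizers do~\cite{DJW,BBNS}. A single tilted sample can absorb only about $1/\eps$ changes to the dataset, and the difficulty is to stay exactly unbiased and purely private at every distance. We draw a number of samples that is determined by a noisy distance to the reference dataset, a device reminiscent of~\cite{DL}. We then weight the tilt so that its expectation is exact and it varies slowly with the distance.

To pass from zonoids to ellipsoids without losing a factor that depends on $p$, we use Krivine's proof of Grothendieck's inequality~\cite{Kri,AN}. For large radii we use group privacy, as in~\cite{HT,SU}. We combine it with H\"older's inequality to bound the width of $K$ by high moments of the direction of the noise.

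\paragraph{Notation.}
We write $a\lesssim b$ if $a\le C_0b$ for a universal constant $C_0$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The error norm is $\|\cdot\|$, its unit ball is $B$, and its dual norm is $\|\cdot\|_*$. We set $a_+:=\max\{a,0\}$.

\section{Zonoid Mechanisms}\label{sect:mech}

This section relates $\Lambda$ to $\Gamma_p$ and to $\omega$, and then proves our upper bounds.

\subsection{Basic Properties of $\Lambda(K,\rho)$}

The set $\zon(Z)$ is convex and symmetric, and each $y\in\zon(Z)$ satisfies $|\ip{\theta}{y}|\le\E|\ip{\theta}{Z}|$ for all $\theta$. A standard change of density puts $Z$ in a convenient form.

\begin{lemma}\label{lm:normal}
For every integrable $Z$ there is a symmetric random vector $Z'$ with $\|Z'\|=\E\|Z\|$ almost surely, such that each point of $\zon(Z)$ equals $\E[g'(Z')Z']$ for some odd measurable $g':\R^d\to[-1,1]$.
\end{lemma}
\begin{proof}
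Let $\lambda:=\E\|Z\|$. If $\lambda=0$, take $Z'=0$ and $g'=0$. Otherwise, let $\tilde Z$ have density $\|z\|/\lambda$ with respect to the distribution of $Z$. Let $s$ be an independent uniform sign, and set $Z':=s\lambda\tilde Z/\|\tilde Z\|$. For any $g$ with values in $[-1,1]$,
\[
\E[g(Z)Z]=\E[s\,g(\tilde Z)Z']=\E[g'(Z')Z'],\qquad\text{where } g'(Z'):=\E[s\,g(\tilde Z)\mid Z'].
\]
Since $Z'$ is symmetric, replacing $g'$ by its odd part leaves the last expectation unchanged.
\end{proof}

The second inequality in the next lemma is a form of Grothendieck's inequality. The construction is Krivine's~\cite{Kri}.

\begin{lemma}\label{lm:groth}
If the norm is $\ell_p$ with $p\in[2,\infty]$, then $\Gamma_p(K,\rho)\le\Lambda(K,\rho)\le1.8\,\Gamma_p(K,\rho)$ for all $\rho\ge0$.
\end{lemma}
\begin{proof}
Given $Z$, take $Z'$ from Lemma~\ref{lm:normal}, and let $A:=(\E[Z'Z'^T])^{1/2}$. Every $y\in\zon(Z)$ satisfies $\ip{\theta}{y}\le\E|\ip{\theta}{Z'}|\le\|A\theta\|_2$ for all $\theta$. Hence $\zon(Z)\subseteq AB_2^d$. By convexity of the $\ell_{p/2}$ norm,
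\[
\tr_{p/2}(AA^T)\le\E\|Z'\|_p^2=(\E\|Z\|_p)^2.
\]
This proves the first inequality.

For the second, let $\kappa:=\ln(1+\sqrt2)$ and $c_j:=(\kappa^{2j+1}/(2j+1)!)^{1/2}$. For a Euclidean unit vector $u$, define
\[
\phi(u):=\bigoplus_{j\ge0}(-1)^jc_j\,u^{\otimes(2j+1)},\qquad\phi'(u):=\bigoplus_{j\ge0}c_j\,u^{\otimes(2j+1)}.
\]
These are unit vectors in a Hilbert space, because $\sinh\kappa=1$. They satisfy $\ip{\phi(u)}{\phi'(y)}=\sin(\kappa\ip uy)$. Let $W$ be the centered Gaussian process on this space whose covariance is the inner product. For unit vectors $u$ and $y$,
\[
\E[\sgn W(\phi(u))\,\sgn W(\phi'(y))]=\frac2\pi\arcsin\ip{\phi(u)}{\phi'(y)}=\frac{2\kappa}{\pi}\ip uy.
\]
Given a matrix $A$, write its $i$-th row as $\alpha_iu_i^T$, with $\alpha_i\ge0$ and $\|u_i\|_2=1$. Define $Z$ by $Z_i:=\frac{\pi}{2\kappa}\alpha_i\sgn W(\phi(u_i))$. Then
\[
\|Z\|_p=\frac{\pi}{2\kappa}\sqrt{\tr_{p/2}(AA^T)},\qquad\E[Z\sgn W(\phi'(y))]=Ay
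\]
for every unit vector $y$. Conditioning on $Z$ shows that $Ay\in\zon(Z)$, and so $AB_2^d\subseteq\zon(Z)$ by convexity. Finally, $\frac{\pi}{2\kappa}<1.8$.
\end{proof}

Next we bound how much the slack $\rho$ can help.

\begin{lemma}\label{lm:slack}
For $p\in[2,\infty]$ we have $\Gamma_p(K)\le\Gamma_p(K,\rho)+\rho\sqrt d$. In every norm, $\omega(K)\le2\Lambda(K,\rho)+2\rho\sqrt d$.
\end{lemma}
\begin{proof}
The function $\Gamma_p$ is monotone under $\shinclu$, homogeneous, and subadditive under Minkowski sums~\cite[Section 2.3]{NT}. Also $\Gamma_p(B_p^d)\le\sqrt d$, as is seen by taking $A=d^{1/2-1/p}I$. The first claim follows.

If $K\shinclu\zon(Z)+\rho B$, then $w_K(\theta)\le2\E|\ip\theta Z|+2\rho\|\theta\|_*$. Let $T$ be as in the definition of $\omega(K)$, and put $\theta:=T^TG$. Then $w_{TK}(G)=w_K(\theta)$ and $\|\theta\|_*\le\|G\|_2$. For each fixed $z$ we have $\E|\ip\theta z|\le\|Tz\|_2\le\|z\|$. Taking the expectation over $G$ gives the second claim.
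\end{proof}

\subsection{A Mechanism Centered at a Dataset}

Fix a public reference dataset $X^0=(a_1,\ldots,a_n)\in K^n$, and numbers $\rho\ge0$ and $\lambda>\Lambda(K,\rho)$. By Lemma~\ref{lm:normal}, there are a vector $v_0$ and a symmetric random vector $Z$ with $\|Z\|\le\lambda$ such that each $x\in K$ can be written as
\[
x+v_0=\E[g_x(Z)Z]+e_x,\qquad g_x\text{ odd},\quad|g_x|\le1,\quad\|e_x\|\le\rho.
\]
Fix one such representation for each $x$. For an input $X=(x_1,\ldots,x_n)$, define
\[
k:=d_H(X,X^0),\qquad H:=\sum_{i=1}^n(g_{x_i}-g_{a_i}),\qquad u:=\E[H(Z)Z].
\]
At most $k$ terms of $H$ are nonzero, so $|H|\le2k$. Moreover, $\E[H(Z)]=0$, and
\begin{equation}\label{eq:split}
n(\mu(X)-\mu(X^0))=u+\sum_{i=1}^n(e_{x_i}-e_{a_i}).
\end{equation}

The mechanism uses the following weight, defined for real $m,\tau\ge1$:
\[
\psi(m,\tau):=\frac{\min\{\tau,m\}}{b(m)},\qquad b(m):=m-\frac{1-e^{1-m}}2.
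\]

\begin{lemma}\label{lm:weight}
The weight satisfies the following properties:
\begin{enumerate}
\item $0\le\psi(m,\tau)\le2\min\{1,\tau/m\}$;
\item $|\psi(m',\tau)-\psi(m,\tau)|\le4(m'-m)/m$ whenever $m'\ge m$;
\item if $\xi$ has the Laplace density $\frac12e^{-|\xi|}$ and $\tau=\max\{1,m+\xi\}$, then $\E[\psi(m,\tau)]=1$ and $\var[\psi(m,\tau)]\le8/m^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $b(m)\ge m/2$, which gives the first property. The weight is continuous in $m$, and for $m\ne\tau$,
\[
\frac{\partial\psi}{\partial m}=\frac{\mathbf 1\{m<\tau\}}{b(m)}-\frac{\min\{\tau,m\}\,b'(m)}{b(m)^2}.
\]
Since $0\le b'\le1$, this is a difference of two numbers in $[0,4/m]$. The second property follows.

For the third, note that $\min\{\tau,m\}=m-\min\{(-\xi)_+,m-1\}$. Its expectation is
\[
m-\int_0^{m-1}\tfrac12e^{-y}\,dy=b(m).
\]
It is a $1$-Lipschitz function of $\xi$, so its variance is at most $\var[\xi]=2$.
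\end{proof}

Let $\eta:=\eps/4$. On input $X$, the \emph{zonoid mechanism centered at $X^0$} proceeds as follows.
\begin{enumerate}
\item Set $m:=1+\eta k$. Draw a Laplace variable $\xi$ as above, and set $\tau:=\max\{1,m+\xi\}$ and $N:=\lceil\tau\rceil$.
\item Draw independent vectors $Z^{(1)},\ldots,Z^{(N)}$, each with density
\[
f_{X,\tau}(z):=1+\frac{\eta\,\psi(m,\tau)}{8N}\,H(z)
\]
with respect to the distribution of $Z$. Set $Y_1:=\frac8\eta\sum_{j=1}^NZ^{(j)}$.
\item Independently, draw independent bits $\zeta_1,\ldots,\zeta_n$ with $\Pr[\zeta_i=1]=\delta$. Set $Y_2:=\frac1\delta\sum_i\zeta_i(e_{x_i}-e_{a_i})$. If $\rho=0$, simply set $Y_2:=0$.
\item Output $\mu(X^0)+(Y_1+Y_2)/n$.
\end{enumerate}
By Lemma~\ref{lm:weight}, $\psi(m,\tau)\le2N/m$, and therefore $|f_{X,\tau}-1|\le\eta k/(2m)\le\frac12$. Since $\E[H(Z)]=0$, the function $f_{X,\tau}$ is a probability density.

\begin{theorem}\label{thm:mech}
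The zonoid mechanism $\mech$ is unbiased and $(\eps,\delta)$-differentially private on $K^n$. If $\rho=0$, it is $(\eps,0)$-differentially private. For every $X\in K^n$, with $k=d_H(X,X^0)$,
\begin{equation}\label{eq:mech-any}
\err(\mech,X)\lesssim\frac{(1+\eps k)\lambda}{\eps n}+\frac\rho n\sqrt{\frac k\delta+k^2}.
\end{equation}
If the norm is $\ell_p$ with $p\in[2,\infty]$, and $\rho=0$, then also
\begin{equation}\label{eq:mech-lp}
\err(\mech,X)\lesssim\sqrt{\min\{p,\log(2d)\}(1+\eps k)}\ \frac{\lambda}{\eps n}.
\end{equation}
\end{theorem}
\begin{proof}
We begin with unbiasedness. Since $\E[Z]=0$,
\[
\E[Y_1\mid\tau]=\frac8\eta\cdot N\cdot\frac{\eta\,\psi(m,\tau)}{8N}\,u=\psi(m,\tau)\,u.
\]
Lemma~\ref{lm:weight} then gives $\E[Y_1]=u$. Also $\E[Y_2]=\sum_i(e_{x_i}-e_{a_i})$. By \eqref{eq:split}, the output has mean $\mu(X)$.

For privacy, let $X$ and $X'$ be neighbors, and mark the quantities associated with $X'$ by primes. We may assume that $k\le k'$. Then $0\le m'-m\le\eta$ and $|H'-H|\le2$. The variable $\tau$ is a fixed function of $m+\xi$, so the likelihood ratio of its distributions under the two inputs lies in $[e^{-\eta},e^\eta]$. Now fix a value of $\tau$, which also fixes $N$. By Lemma~\ref{lm:weight}, we have pointwise
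\begin{align*}
|\psi(m',\tau)H'-\psi(m,\tau)H|&\le\psi(m',\tau)\,|H'-H|+|\psi(m',\tau)-\psi(m,\tau)|\,|H|\\
&\le4+\frac{4\eta}m\cdot2k\le12.
\end{align*}
Both densities are at least $\frac12$, and so
\[
|\ln f_{X',\tau}-\ln f_{X,\tau}|\le2\,|f_{X',\tau}-f_{X,\tau}|\le\frac{3\eta}N.
\]
Thus the likelihood ratio of the whole tuple $(\tau,Z^{(1)},\ldots,Z^{(N)})$ lies in $[e^{-4\eta},e^{4\eta}]$, and $Y_1$ is $(\eps,0)$-differentially private.

If the same bits are used on both inputs, the two values of $Y_2$ agree unless $\zeta_i=1$ at the position where the inputs differ. Their distributions are therefore within total variation distance $\delta$. As $Y_1$ and $Y_2$ are independent, the output is $(\eps,\delta)$-differentially private.

It remains to bound the error. We have $\|Y_1\|\le8\lambda N/\eta$. Since $N\le m+|\xi|+1$, we also have $(\E N^2)^{1/2}\le4m$. Next, $\|Y_2\|\le2\rho J/\delta$, where $J$ is binomial with parameters $k$ and $\delta$, and $\E J^2\le k\delta+k^2\delta^2$. Subtracting the mean of a random vector at most doubles its root mean squared norm. This proves \eqref{eq:mech-any}.

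For \eqref{eq:mech-lp} we use the type 2 inequality for $\ell_p^d$ (see~\cite{DGVW}). It states that independent mean zero random vectors $W_j$ satisfy
\[
\E\Big\|\sum_jW_j\Big\|_p^2\lesssim\min\{p,\log(2d)\}\sum_j\E\|W_j\|_p^2.
\]
Write $Y_1-u=(Y_1-\psi u)+(\psi-1)u$, where $\psi=\psi(m,\tau)$. Given $\tau$, the first term is a sum of $N$ independent mean zero vectors of norm at most $16\lambda/\eta$. Its mean squared norm is therefore $\lesssim\min\{p,\log(2d)\}\,m\lambda^2/\eta^2$. Since $\|u\|\le2k\lambda$, the mean squared norm of the second term is at most $(8/m^2)(2k\lambda)^2\le32\lambda^2/\eta^2$. Together these give \eqref{eq:mech-lp}.
\end{proof}

\section{Lower Bound for Small Neighborhoods}\label{sect:small}

The following setup is shared by this section and the next. Let $\mech$ be unbiased and $(\eps,\delta)$-differentially private. Fix $X=(a_1,\ldots,a_n)\in K^n$ and an integer $1\le k\le n$. Suppose that $\sigma<\infty$ satisfies
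\[
n\cdot\err(\mech,X')\le\sigma\quad\text{whenever }d_H(X,X')\le k.
\]
For $x\in K$, let $X^x$ be obtained from $X$ by replacing each of its first $k$ points by $x$. Let $Q$ be the distribution of $n(\mech(X)-\mu(X))$, and let $P_x$ be the distribution of $n(\mech(X^x)-\mu(X))$. Put $a:=\frac1k\sum_{i\le k}a_i$, and note that $\|x-a\|\le\Delta$. By unbiasedness, $Q$ has mean $0$, and
\begin{equation}\label{eq:moments}
\int v\,dP_x(v)=k(x-a),\qquad\Big(\int\|v\|^2\,dP_x(v)\Big)^{1/2}\le\sigma+k\Delta.
\end{equation}

The datasets $X$ and $X^x$, $x\in K$, are at distance at most $k$ from one another. Apply the definition of privacy $k$ times. For any two of the distributions above, with densities $f$ and $f'$ with respect to a common measure, we get
\begin{equation}\label{eq:group}
\int(f-e^{k\eps}f')_+\le\delta_k:=k\delta e^{(k-1)\eps}.
\end{equation}

\subsection{The Zonoid of the Noise}

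A two-point argument shows that the term $k\Delta$ in \eqref{eq:moments} is harmless when $k$ is small.

\begin{lemma}\label{lm:diam}
If $k\eps\le1$ and $\delta_k\le\frac12$, then $k\Delta\le5\sigma$.
\end{lemma}
\begin{proof}
Let $x,y\in K$, and let $f$ and $f'$ be densities of $P_x$ and $P_y$. Let $\nu$ be the measure with density $\min\{f,f'\}$. By \eqref{eq:group}, its mass is at least
\[
e^{-k\eps}\int\min\{f,e^{k\eps}f'\}\ge\frac{1-\delta_k}{e}\ge\frac1{2e}.
\]
The functions $\|v-k(x-a)\|$ and $\|v-k(y-a)\|$ both have norm at most $\sigma$ in $L_2(\nu)$. Their sum is at least $k\|x-y\|$ everywhere. Hence $k\|x-y\|\le2\sqrt{2e}\,\sigma\le5\sigma$.
\end{proof}

The next lemma is the main step of the lower bound.

\begin{lemma}\label{lm:contain}
If $k\eps\le1$ and $\delta_k\le\frac12$, then, for $V\sim Q$,
\[
K-a\subseteq\zon(2\eps V)+\frac{7\sigma\sqrt{\delta_k}}{k}\,B.
\]
\end{lemma}
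\begin{proof}
Fix $x\in K$, and let $f$ and $f_0$ be densities of $P_x$ and $Q$ with respect to a common measure. Let $\tilde f(v)$ be the point of the interval $[e^{-k\eps}f_0(v),\,e^{k\eps}f_0(v)]$ that is closest to $f(v)$. Then $f=\tilde f+h_1-h_2$, where
\[
h_1:=(f-e^{k\eps}f_0)_+\le f,\qquad h_2:=e^{-k\eps}(f_0-e^{k\eps}f)_+\le f_0.
\]
By \eqref{eq:group}, each of $h_1$ and $h_2$ has integral at most $\delta_k$. Since $e^{k\eps}-1\le2k\eps$, we can write $\tilde f=(1+2k\eps g)f_0$ for a measurable $g$ with $|g|\le1$. Using \eqref{eq:moments} and $\E[V]=0$, we obtain
\[
k(x-a)=k\,\E[g(V)\cdot2\eps V]+\int v\,h_1(v)-\int v\,h_2(v).
\]
The first term on the right lies in $k\,\zon(2\eps V)$. By the Cauchy-Schwarz inequality, \eqref{eq:moments}, and Lemma~\ref{lm:diam},
\[
\Big\|\int v\,h_1(v)\Big\|\le\sqrt{\delta_k}\,(\sigma+k\Delta)\le6\sigma\sqrt{\delta_k},\qquad\Big\|\int v\,h_2(v)\Big\|\le\sigma\sqrt{\delta_k}.
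\]
Dividing by $k$ proves the lemma.
\end{proof}

\subsection{The Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For part (a), take $\sigma:=n\beta$ and $k:=\lceil r/4\rceil$. Then $k\eps\le1$ and $(k-1)\eps\le\frac14$, so $\delta_k\le2k\delta$. If $k=1$, then $\delta_k=\delta\le\frac12$. If $k\ge2$, then $2k\le r$, and $\delta_k\le r\delta\le\frac12$. Thus Lemma~\ref{lm:contain} applies, and
\[
\frac{7\sigma\sqrt{\delta_k}}k\le7\sigma\sqrt{\frac{8\delta}r}\le\rho_0:=20n\beta\sqrt{\frac\delta r}.
\]
We conclude that
\[
\Lambda(K,\rho_0)\le2\eps\,\E\|V\|=2\eps n\,\E\|\mech(X)-\mu(X)\|,
\]
which is part (a).

For part (b), use the zonoid mechanism centered at $X$. At distance $k\le r$ we have $\eps k\le1$ and $k\delta\le1$, so \eqref{eq:mech-any} gives the claim.

Part (b) yields the upper bound in \eqref{eq:main}, with $\Lambda$ in place of $\Gamma_p$. For the lower bound, part (a) gives
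\[
\frac{\Lambda(K,\rho_0)}\eps+\rho_0\sqrt{\frac r\delta}\le22\,n\beta
\]
for every $\beta>R_r(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation \eqref{eq:main} follows from Theorem~\ref{thm:general} and Lemma~\ref{lm:groth}. If $\delta\le r\eps^2/d$, then $\rho\sqrt{r/\delta}\ge\rho\sqrt d/\eps$. By Lemma~\ref{lm:slack}, the infimum in \eqref{eq:main} is then attained at $\rho=0$.
\end{proof}

The same lemmas give $\Gamma_p(K)\le\Lambda(K,\rho_0)+\rho_0\sqrt d$. With $r=1$, this is inequality \eqref{eq:dichotomy}.

\subsection{Ellipsoids Do Not Suffice for $\ell_1$}

Let $K=[-1,1]^d$, and measure error in $\ell_1$. Let $Z$ be $d$ times a uniformly random standard basis vector. Then $\zon(Z)=K$, so Theorem~\ref{thm:general} gives $R_1(X)\lesssim d/(\eps n)$.

Now suppose that $K+v\subseteq AB_2^d$, and let $M:=AA^T$. Averaging the inequality $(x+v)^TM^{-1}(x+v)\le1$ over the vertices $x$ of $K$ gives $\sum_i1/M_{ii}\le\tr(M^{-1})\le1$. By H\"older's inequality, $\sum_i\sqrt{M_{ii}}\ge d^{3/2}$. The formula that defines $\Gamma_p(K)$, read at $p=1$, is therefore at least $d^{3/2}$. So \eqref{eq:NT-lb} would be false by a factor of $\sqrt d$ in this norm.

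\section{Lower Bound for Large Neighborhoods}

When $k\eps$ is large, the likelihood ratio $e^{k\eps}$ is too large for the argument of Lemma~\ref{lm:contain}. We absorb it by taking a moment of order $k\eps$. We keep the setup of Section~\ref{sect:small}, and write $\hat v:=v/\|v\|$, with $\hat 0:=0$.

\begin{lemma}\label{lm:high-moment}
Let $s\ge\max\{2,k\eps\}$ and $V\sim Q$. For every $\theta\in\R^d$,
\[
k\,w_K(\theta)\le2(\sigma+k\Delta)\left(e\,\big(\E|\ip{\theta}{\hat V}|^s\big)^{1/s}+\sqrt{\delta_k}\,\|\theta\|_*\right).
\]
\end{lemma}
\begin{proof}
Fix $x\in K$. Let $\nu:=\min\{P_x,e^{k\eps}Q\}$, where the minimum is taken between densities. The measure $P_x-\nu$ is dominated by $P_x$, and by \eqref{eq:group} it has mass at most $\delta_k$. The Cauchy-Schwarz inequality and \eqref{eq:moments} give
\[
\int|\ip\theta v|\,d(P_x-\nu)\le(\sigma+k\Delta)\sqrt{\delta_k}\,\|\theta\|_*.
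\]
The measure $\nu$ has mass at most $1$, and is dominated by both $P_x$ and $e^sQ$. Therefore
\begin{align*}
\int|\ip\theta v|\,d\nu&\le\Big(\int\|v\|^2\,d\nu\Big)^{1/2}\Big(\int\ip\theta{\hat v}^2\,d\nu\Big)^{1/2}\\
&\le(\sigma+k\Delta)\Big(\int|\ip\theta{\hat v}|^s\,d\nu\Big)^{1/s}\le e\,(\sigma+k\Delta)\big(\E|\ip\theta{\hat V}|^s\big)^{1/s}.
\end{align*}
By \eqref{eq:moments}, the sum of these two bounds is at least $k|\ip\theta{x-a}|$. The lemma follows, because $w_K(\theta)\le2\sup_{x\in K}|\ip\theta{x-a}|$.
\end{proof}

The distribution of $\hat V$ does not depend on $\theta$, so we may average the lemma over a random direction.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Write $\omega:=\omega(K)$, and let
\[
s:=\frac1{256}\min\left\{\eps r,\ \ln\frac\eps{\delta d},\ \frac{\omega^2}{\Delta^2}\right\}.
\]
Since $\delta\le\eps^2/d$, Theorem~\ref{thm:general} and Lemma~\ref{lm:slack} give
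\[
R_r(X)\ge R_1(X)\gtrsim\frac1{\eps n}\inf_{\rho\ge0}\left\{\Lambda(K,\rho)+\rho\sqrt d\right\}\ge\frac\omega{2\eps n}.
\]
This proves the theorem when $s<2$.

Suppose that $s\ge2$, and take $k:=\lfloor s/\eps\rfloor$. Then $s/(2\eps)\le k\le r$, and
\[
\delta_k\le\frac\delta\eps\,se^s\le\frac\delta\eps\,e^{2s}\le\frac1d.
\]
Consider an unbiased $(\eps,\delta)$-differentially private mechanism whose error is at most $\sigma/n$ within distance $r$ of $X$. Let $T$ be as in the definition of $\omega$. We apply Lemma~\ref{lm:high-moment} to $\theta:=T^TG$, where $G$ is independent of $V$. We have $\E\|\theta\|_*\le\E\|G\|_2\le\sqrt d$. Given $V$, the variable $\ip\theta{\hat V}=\ip G{T\hat V}$ is a centered Gaussian of variance at most $1$. By Jensen's inequality and the standard bound on Gaussian moments,
\[
\E_G\big(\E_V|\ip\theta{\hat V}|^s\big)^{1/s}\le\big(\E_V\E_G|\ip G{T\hat V}|^s\big)^{1/s}\le\sqrt s.
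\]
Taking the expectation over $G$, and then the supremum over $T$, we get
\[
k\omega\le2(\sigma+k\Delta)(e\sqrt s+1)\le8\sqrt s\,(\sigma+k\Delta).
\]
The choice of $s$ ensures that $8\sqrt s\,\Delta\le\omega/2$. Hence
\[
\sigma\ge\frac{k\omega}{16\sqrt s}\ge\frac{\sqrt s\,\omega}{32\,\eps},
\]
as required.
\end{proof}

\section{Lower Bounds on $\omega$}\label{sect:omega}

To apply Theorem~\ref{thm:large}, we compare $\omega(K)$ with $\Gamma_p(K)$ under condition \eqref{eq:cotype}.

We first verify the examples from the Introduction. The condition is unaffected by translations and by taking closed convex hulls. It passes to linear images, since $w_{FK}(\theta)=w_K(F^T\theta)$. It passes to Minkowski sums, since $w_{K+L}=w_K+w_L$. Every zonoid $K=\zon(Z)$ satisfies it with $C=\sqrt{\pi/2}$. Indeed, $w_K(\theta)=2\E|\ip\theta Z|$, and
\[
\Big(\sum_j\big(\E|\ip{\theta_j}Z|\big)^2\Big)^{1/2}\le\E\Big(\sum_j\ip{\theta_j}Z^2\Big)^{1/2}=\sqrt{\frac\pi2}\ \E\Big|\Big\langle\sum_j\gamma_j\theta_j,Z\Big\rangle\Big|.
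\]
This covers zonotopes and ellipsoids. For a symmetric convex body, \eqref{eq:cotype} says that the dual norm has cotype 2. This holds with an absolute constant for $\ell_{q}$ with $1\le q\le2$, and for the trace norm (see~\cite{TJ}), which covers the remaining examples.

The next lemma adapts a standard fact about summing operators into spaces of cotype 2. We use two duality results from~\cite[Section 2.5 and Appendix A]{NT}. First, for compact $L$,
\begin{equation}\label{eq:dual}
\Gamma_2(L)=\sup\{\tr(\cov(P)^{1/2}):P\text{ a probability measure on }L\}.
\end{equation}
Second, for $p>2$ there is a nonnegative diagonal matrix $D$ with $\tr_{p/(p-2)}(D^2)=1$ and $\Gamma_2(DK)=\Gamma_p(K)$. By H\"older's inequality, such a matrix satisfies $\|Dz\|_2\le\|z\|_p$. For $p=2$ we take $D=I$.

\begin{lemma}\label{lm:cotype}
If the norm is $\ell_p$ with $p\in[2,\infty]$, and $K$ has cotype constant $C$, then $\Gamma_p(K)\le C\,\omega(K)$.
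\end{lemma}
\begin{proof}
Let $L$ be the closure of $DK$. It has cotype constant $C$, and $\Gamma_2(L)=\Gamma_p(K)$. Let $P$ be a probability measure on $L$ with mean $\bar y$ and covariance $\Sigma$. By Carath\'eodory's theorem, we may assume without changing $\bar y$ or $\Sigma$ that $P$ has finitely many atoms $y_j$, with masses $\pi_j$.

Let $S$ be the pseudoinverse of $\Sigma^{1/2}$, and set $\theta_j:=\sqrt{\pi_j}\,S(y_j-\bar y)$. Then
\[
\tr(\Sigma^{1/2})=\sum_j\sqrt{\pi_j}\,\ip{\theta_j}{y_j-\bar y}\le\Big(\sum_jw_L(\theta_j)^2\Big)^{1/2}\le C\,\E\,w_L\Big(\sum_j\gamma_j\theta_j\Big).
\]
The Gaussian vector $\sum_j\gamma_j\theta_j$ has covariance $S\Sigma S\preceq I$. Adding a suitable independent centered Gaussian to it therefore gives a standard Gaussian vector. Since $w_L$ is convex, the right-hand side is at most $C\,\E\,w_L(G)\le C\,\omega(K)$. The lemma now follows from \eqref{eq:dual}.
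\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all-radii}]
We start with the upper bound. If $\eps r\le\ln(1/\delta)$, apply \eqref{eq:mech-lp} to the zonoid mechanism centered at $X$, with $\rho=0$ and $\lambda=2\Gamma_p(K)$. This choice of $\lambda$ is allowed by Lemma~\ref{lm:groth}. Otherwise, apply \eqref{eq:NT-ub} with $\delta/e$ in place of $\delta$.

For the lower bound, the assumption $\delta\le\eps^2/d^2$ implies $\ln\frac\eps{\delta d}\ge\frac12\ln\frac1\delta$. Together with Lemma~\ref{lm:cotype}, this gives
\[
1+\min\left\{\eps r,\ \ln\frac\eps{\delta d},\ \frac{\omega(K)^2}{\Delta^2}\right\}\ge\frac1{2C^2}\min\left\{t,\frac{\Gamma_p(K)^2}{\Delta^2}\right\}.
\]
Substituting this inequality and $\omega(K)\ge\Gamma_p(K)/C$ into Theorem~\ref{thm:large} completes the proof.
\end{proof}

Finally, we prove \eqref{eq:ball}. The ball and the cube are zonoids, with $\Gamma_2(B_2^d)=\sqrt d$ and $\Gamma_2([-1,1]^d)=d$. Both have $\Gamma_2(K)^2/\Delta^2=d/4$. Theorem~\ref{thm:all-radii} therefore gives the lower bound in \eqref{eq:ball}, and it gives the upper bound for the first two terms of the minimum. For the third term, add noise with density proportional to $\exp(-\eps n\|z\|_2/\Delta)$ to the mean, as in~\cite{HT}. This mechanism is unbiased and $(\eps,0)$-differentially private, and its error is $\sqrt{d(d+1)}\,\Delta/(\eps n)\lesssim\sqrt d\,\Gamma_2(K)/(\eps n)$.

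\end{document}
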